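# A Short Convergence Proof for Distributed Single-Sample Fictitious Play

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper concerns a networked, single-sample variant of fictitious play that Swenson, Kar and Xavier showed to converge to the set of Nash equilibria in potential games. Their proof rests on the theory of weakened fictitious play, and through it on differential inclusions, chain transitivity and Sard's theorem. A self-contained discrete-time proof is given that needs none of these. It uses one scalar averaging lemma three times, together with a short algebraic proof that the potential takes only countably many values at equilibria. The theorem is obtained in full, under a slightly weaker step-size condition.**

***Index Terms*—Potential Games, Fictitious Play, Distributed Learning, Nash Equilibrium**

## I. Introduction

In fictitious play (FP), each player repeatedly best responds to the empirical frequencies of the opponents' past actions. In potential games these frequencies approach the set of Nash equilibria [1]. With many players, however, it is costly both to observe all opponents and to compute expected utilities.

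Swenson, Kar and Xavier reduced the first cost by running a consensus protocol over a communication graph [2]. They reduced the second with computationally efficient sampled FP (CESFP), which draws one sample per round [3]. In [4] they combined the two into an algorithm called D-CESFP and proved that it converges in every finite potential game.

The proof in [4] imports its three main steps: a consensus lemma from [2], a stochastic tracking lemma from [3], and the theorem of Leslie and Collins [5] that FP tolerates vanishing best-response errors. Most of the difficulty lies in the last of these.

The contribution of this paper is a short proof of [4, Theorem 1] that uses none of these three results. Beyond elementary analysis and algebra, it needs only the Perron–Frobenius theorem and the almost sure convergence of $L^2$-bounded martingales.

Section II fixes notation, and Section III reviews the existing arguments. Section IV describes the network. Section V gives the algorithm, the theorem and its proof. Section VI proves the two lemmas used, and Section VII concludes.

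## II. Preliminaries

We follow the notation of [4]. A finite game $\Gamma$ has players $N=\{1,\dots,n\}$, action sets $Y_i$ of size $m_i$, and utilities $u_i:Y\to\mathbb R$, where $Y=\prod_iY_i$. Let $\Delta_i\subset\mathbb R^{m_i}$ be the simplex of mixed strategies of player $i$, let $A_i=\{e_1,\dots,e_{m_i}\}$ be its set of vertices, and let $\Delta^n=\prod_i\Delta_i$. Write $U_i$ for the multilinear extension of $u_i$, and $NE\subset\Delta^n$ for the set of Nash equilibria. The distance $d(\cdot,\cdot)$ and the projection $P_{\Delta_i}$ onto $\Delta_i$ are Euclidean.

The game is a *potential game* if some $\phi:Y\to\mathbb R$ changes by the same amount as $u_i$ under every unilateral deviation of any player $i$. The multilinear extension $\Phi(p):=\sum_{y\in Y}\phi(y)p_1(y_1)\cdots p_n(y_n)$ then satisfies

$$\Phi(\alpha_i,p_{-i})-\Phi(p)=U_i(\alpha_i,p_{-i})-U_i(p),\qquad p\in\Delta^n,\ \alpha_i\in A_i. \tag{1}$$

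Define the *Nash gap*

$$g(p):=\sum_{i\in N}\Big(\max_{\alpha_i\in A_i}U_i(\alpha_i,p_{-i})-U_i(p)\Big).$$

The functions $U_i$, $\Phi$ and $g$ are Lipschitz on the compact set $\Delta^n$. Moreover $g\ge0$, with equality exactly on $NE$.

In round $t\geq 1$, player $i$ plays $a_i(t)\in A_i$. The empirical distributions $q_i(t):=\frac1t\sum_{\tau\le t}a_i(\tau)$ form the tuple $q(t)\in\Delta^n$, and

$$q(t+1)-q(t)=\frac{a(t+1)-q(t)}{t+1}=O(1/t). \tag{2}$$

## III. Fictitious Play With Errors

Suppose that each $a_i(t+1)$ is within $\epsilon_t$ of optimal against $q_{-i}(t)$. Two kinds of convergence proof are in use for potential games.

*1) Summing the increments of the potential:* This is the method of Monderer and Shapley [1]. It is elementary, but it requires $\sum_t\epsilon_t/t<\infty$. Accordingly, the results on sampled and distributed FP in [2], [6], [7] impose decay rates on the errors. In D-CESFP, the natural bound on the lag of the utility estimates has order $1/(t\rho(t))$, where $\rho(t)$ is the averaging weight. The hypotheses of [4] allow $\rho(t)=(\log t)(\log\log t)/t$ for large $t$, and then this bound fails the summability requirement.

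*2) Passing to continuous time:* This method needs only $\epsilon_t\to0$, and it is the one behind [3]–[5]. It has four stages.

- Approximate best responses are shown to lie uniformly close to the graph of the best-response map. Swenson, Kar, Xavier and Leslie point out that this step is missing from [5], and they supply it by a covering argument [8, Lemma 4.2].
- The interpolated process is shown to be a perturbed solution of a differential inclusion.
- The limit set of such a solution is shown to be internally chain transitive [9, Theorem 3.6].
- A Lyapunov argument and Sard's theorem place every such set inside $NE$ [9].

The proof below works with the increments of the potential, as the first method does, but needs only $\epsilon_t\to0$.

## IV. Distributed Setup

The assumptions are numbered as in [4]. The first concerns the deterministic weights used to average the samples.

**A. 1.** *$0<\rho(t)\le1$, $\ \sum_t\rho(t)^2<\infty$, and $t\rho(t)\to\infty$.*

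In [4] the last condition is replaced by the stronger $t\rho(t)/\log t\to\infty$. The form above is the one used for the centralized algorithm in [3]. It implies $\sum_t\rho(t)=\infty$.

**A. 2.** *The players are the vertices of a connected undirected graph $G$.*

**A. 3.** *No player sees another player's actions.*

**A. 4.** *Neighbors in $G$ exchange messages at most once per round.*

**A. 5.** *The weight matrix $W=(w_{ij})$ is symmetric, doubly stochastic, irreducible and aperiodic, and $w_{ij}=0$ whenever $i\ne j$ are not neighbors.*

Assumptions A.2–A.4 describe the information structure, and the proof uses the network only through A.5. Let $J:=\frac1n\mathbf 1\mathbf 1^T$. By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $W$ and all other eigenvalues have modulus less than $1$. Since $W$ is symmetric, the spectral norm $\lambda$ of $W-J$ satisfies $\lambda<1$.

## V. Convergence of Distributed CESFP

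### A. Algorithm Setup

Player $i$ stores an estimate $\hat q^i(t)=(\hat q^i_1(t),\dots,\hat q^i_n(t))$ of $q(t)$. For each $\alpha_i\in A_i$ she also stores an estimate $\hat U_i(\alpha_i,t)$ of $U_i(\alpha_i,q_{-i}(t))$. Let

$$q_i'(t):=(0,\dots,0,\,nq_i(t),\,0,\dots,0),$$

with the nonzero block in position $i$, so that $\frac1n\sum_iq'_i(t)=q(t)$.

### B. D-CESFP Algorithm

*Initialize*

(i) Choose $a_i(1)$ arbitrarily, and set $\hat q^i(0)=q'_i(0)=0$ and $\hat U_i(\cdot,0)=0$.

*Iterate* $(t\ge1)$

(ii) Using her neighbors' messages, player $i$ computes

$$\hat q^i(t)=\sum_{j}w_{ij}\big(\hat q^j(t-1)+q'_j(t)-q'_j(t-1)\big). \tag{3}$$

(iii) She draws a test action $a^*_{-i}(t)$ from the product distribution $\pi^i(t):=\big(P_{\Delta_j}(\hat q^i_j(t))\big)_{j\ne i}$. For each $\alpha_i\in A_i$ she sets

$$\hat U_i(\alpha_i,t)=(1-\rho(t))\hat U_i(\alpha_i,t-1)+\rho(t)U_i(\alpha_i,a^*_{-i}(t)). \tag{4}$$

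(iv) She plays any $a_i(t+1)\in\arg\max_{\alpha_i\in A_i}\hat U_i(\alpha_i,t)$ and updates $q_i$ by (2).

This is the algorithm of [4], with its initialization of $\hat q^i(1)$ written as the case $t=1$ of (3). Let $\mathcal F_t$ be the $\sigma$-algebra generated by the history preceding the draws of round $t$. Step (iii) means that $a^*_{-i}(t)$ has conditional law $\pi^i(t)$ given $\mathcal F_t$.

### C. Main Result

**Theorem 1.** *In a finite potential game, under A.1–A.5, a D-CESFP process almost surely satisfies*

$$d(q(t),NE)\to0\qquad\text{and}\qquad\|\hat q^i_j(t)-q_j(t)\|\to0\quad\text{for all }i,j\in N.$$

The proof uses two lemmas, proved in Section VI. Lemma 1 concerns recursions of the form $x_t\le(1-r_t)x_{t-1}+r_tb_t+\eta_t$, where $r_t\in[0,1]$, $\sum r_t=\infty$, and $\sum\eta_t$ converges. It gives $\limsup x_t\le\lim b_t$. Lemma 2 says that $\Phi(NE)$ is countable.

*Proof.* **Step 1: The frequency estimates are asymptotically exact.** Let $\hat Q(t)$ and $Q'(t)$ be the matrices with rows $\hat q^i(t)$ and $q_i'(t)$, so that (3) reads

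$$\hat Q(t)=W\big(\hat Q(t-1)+Q'(t)-Q'(t-1)\big).$$

Since $JW=J$, induction gives $J\hat Q(t)=JQ'(t)$, and every row of this matrix is $q(t)$. Hence $Z(t):=(I-J)\hat Q(t)$ has rows $\hat q^i(t)-q(t)$. As $(I-J)W=W-J=(W-J)(I-J)$,

$$Z(t)=(W-J)\big(Z(t-1)+Q'(t)-Q'(t-1)\big).$$

By (2), $\|Z(t)\|\le\lambda\|Z(t-1)\|+O(1/t)$ in the Frobenius norm. Lemma 1 with $r_t=1-\lambda$ and $\eta_t=0$ gives $Z(t)\to0$. This is the second assertion of the theorem.

**Step 2: The utility estimates are asymptotically exact.** Fix $i$ and $\alpha_i$, and put

$$\mu_t:=U_i(\alpha_i,q_{-i}(t)),\qquad \nu_t:=U_i(\alpha_i,\pi^i(t)),\qquad \xi_t:=U_i(\alpha_i,a^*_{-i}(t))-\nu_t.$$

By (4), for $t\ge2$ the error $x_t:=\hat U_i(\alpha_i,t)-\mu_t$ satisfies

$$x_t=(1-\rho(t))x_{t-1}+\rho(t)b_t+\rho(t)\xi_t,\qquad b_t:=\nu_t-\mu_t+\frac{1-\rho(t)}{\rho(t)}(\mu_{t-1}-\mu_t).$$

The projection $P_{\Delta_j}$ is nonexpansive and fixes $q_j(t)$, so $\nu_t-\mu_t\to0$ by Step 1. The remaining term of $b_t$ is $O(1/(t\rho(t)))$ by (2). Thus $b_t\to0$.

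The $\xi_t$ are uniformly bounded, $\xi_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Since $\sum\rho(t)^2<\infty$, the partial sums of $\sum\rho(t)\xi_t$ form an $L^2$-bounded martingale, so the series converges almost surely. Lemma 1, applied to $x_t$ and to $-x_t$, gives $x_t\to0$ almost surely.

Fix an outcome for which this holds for all of the finitely many pairs $(i,\alpha_i)$. The rest of the proof is deterministic.

**Step 3: The potential converges.** Write $\Phi_t:=\Phi(q(t))$ and $g_t:=g(q(t))$. Expanding the multilinear function $\Phi$ along (2) and using (1),

$$\Phi_{t+1}-\Phi_t=\frac1{t+1}\sum_{i}\big(U_i(a_i(t+1),q_{-i}(t))-U_i(q(t))\big)+O(t^{-2}).$$

Since $a_i(t+1)$ maximizes $\hat U_i(\cdot,t)$, Step 2 shows that it maximizes $U_i(\cdot,q_{-i}(t))$ up to $o(1)$. Therefore

$$\Phi_{t+1}-\Phi_t=\frac{g_t-\epsilon_t}{t+1}\qquad\text{for some real sequence }\epsilon_t\to0. \tag{5}$$

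Suppose that $\liminf\Phi_t<\limsup\Phi_t$. By Lemma 2, some $c\notin\Phi(NE)$ lies strictly between these numbers. There are then infinitely many $t$ with

$$\Phi_t\ge c>\Phi_{t+1}.$$

Along these times $\Phi_t\to c$, because $\Phi_{t+1}-\Phi_t\to0$. Along them also $g_t\to0$, because (5) forces $0\le g_t<\epsilon_t$. Any limit point $p$ of the corresponding $q(t)$ thus has $g(p)=0$ and $\Phi(p)=c$. This contradicts $c\notin\Phi(NE)$, so the bounded sequence $\Phi_t$ converges.

**Step 4: The gap vanishes.** By (2), there is a constant $C$ with $g_{t+1}\le g_t+C/(t+1)$ for all $t$. For any $M>0$, identity (5) lets us rewrite this inequality as

$$g_{t+1}\le\Big(1-\frac M{t+1}\Big)g_t+\frac M{t+1}\Big(\frac CM+\epsilon_t\Big)+M(\Phi_{t+1}-\Phi_t).$$

The series $\sum(\Phi_{t+1}-\Phi_t)$ converges by Step 3, so Lemma 1 gives $\limsup g_t\le C/M$. As $M$ is arbitrary, $g_t\to0$. Every limit point of $q(t)$ therefore lies in $NE$, and compactness gives $d(q(t),NE)\to0$. $\square$

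### D. Discussion

The main simplification is in Steps 3 and 4. With the two lemmas, they replace all four stages of the continuous-time argument in Section III. They use only (2) and the fact that the best-response errors vanish, so they also prove the case of [5, Corollary 5] that is invoked in [4]. The errors are measured in utility throughout, which is why no continuity property of the best-response map is needed. The game need not be generic, and its equilibria need not be isolated.

The individual ideas have earlier sources.

- Step 1 is the usual dynamic-consensus computation (cf. [2]).
- The decomposition in Step 2 is that of [3, Lemma 2], with the added bias $\nu_t-\mu_t$. The bias only has to vanish, so no consensus rate and no logarithm in A.1 are needed.
- The expansion leading to (5) is due to Monderer and Shapley [1].
- Ruling out repeated crossings of a nonstationary level is a classical device in optimization, associated with Nurminskii [10]. The condition it needs, that the stationary values contain no interval, also appears in [9] and [11].
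- Lemma 1 is a standard Toeplitz-type fact of stochastic approximation. Lemma 2 adapts the folklore algebraic proof of Sard's theorem for polynomials to a product of simplices.

What this paper adds is the reduction of the whole theorem to these two elementary lemmas.

## VI. Intermediate Results

**Lemma 1.** *Suppose that real sequences satisfy, for all large $t$,*

$$0\le r_t\le1,\qquad x_t\le(1-r_t)x_{t-1}+r_tb_t+\eta_t.$$

*If $\sum r_t=\infty$, $\ b_t\to b\in\mathbb R$, and $\sum\eta_t$ converges (not necessarily absolutely), then $\limsup x_t\le b$.*

*Proof.* Let $R_t:=\sum_{\tau>t}\eta_\tau$, so that $R_t\to0$. Fix $\beta>b$ and put $z_t:=x_t+R_t-\beta$. For all $t$ beyond some $T$,

$$z_t\le(1-r_t)z_{t-1}+r_t(b_t+R_{t-1}-\beta)\le(1-r_t)z_{t-1}.$$

Hence $z_t\le z_T\prod_{\tau=T+1}^t(1-r_\tau)$, and the product tends to $0$ because $\sum r_t=\infty$. So $\limsup x_t\le\beta$ for every $\beta>b$. $\square$

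**Lemma 2.** *In a finite potential game, the set $\Phi(NE)$ is countable.*

*Proof.* Let $K$ be the subfield of $\mathbb R$ generated by the finitely many numbers $\phi(y)$. It is countable, so only countably many reals are algebraic over it. It therefore suffices to show that $c:=\Phi(p)$ is algebraic over $K$ for each $p\in NE$.

Suppose not, and let $L\ni c$ be the field generated over $K$ by the coordinates $p_i(k)$. Then there is a *derivation* $D:L\to\mathbb R$, that is, an additive map with $D(xy)=xDy+yDx$, such that $D=0$ on $K$ and $Dc=1$. (Its standard construction is recalled below.) By the product rule,

$$Dc=\sum_{i}\sum_{k}\Phi(e_k,p_{-i})\,D\big(p_i(k)\big).$$

If $p_i(k)=0$, then $D(p_i(k))=0$. If $p_i(k)>0$, then $U_i(e_k,p_{-i})=U_i(p)$ because $p\in NE$, and so $\Phi(e_k,p_{-i})=c$ by (1). Hence

$$1=Dc=c\sum_iD\Big(\sum_kp_i(k)\Big)=cn\,D(1)=0,$$

a contradiction.

To construct $D$, start with $d/dc$ on the rational function field $K(c)$, and adjoin the coordinates of $p$ one at a time. To extend $D$ from a field $F$ to $F(x)$, set

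$$D(f(x)):=f^D(x)+f'(x)\,v \tag{6}$$

for polynomials $f$ over $F$, where $f^D$ is obtained by applying $D$ to the coefficients. For any $v\in\mathbb R$, the right side is additive in $f$ and obeys the product rule. If $x$ is transcendental over $F$, take $v=0$ and extend to fractions by the quotient rule. If $x$ has minimal polynomial $h$ over $F$, then $h'(x)\neq0$, and we take $v=-h^D(x)/h'(x)$. The right side of (6) then vanishes for $f=h$, and hence for all multiples of $h$. So (6) is well defined on $F[x]=F(x)$. $\square$

## VII. Conclusions

The convergence of D-CESFP in finite potential games has been proved entirely in discrete time. An averaging lemma shows that the players' estimates become exact. The potential then converges, because it cannot repeatedly fall through a level that it takes at no equilibrium. A final use of the averaging lemma shows that the Nash gap tends to zero.

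## References

[1] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, vol. 68, no. 1, pp. 258–265, 1996.

[2] B. Swenson, S. Kar, and J. Xavier, "Empirical centroid fictitious play: An approach for distributed learning in multi-agent games," *IEEE Transactions on Signal Processing*, vol. 63, no. 15, pp. 3888–3901, 2015.

[3] B. Swenson, S. Kar, and J. Xavier, "A computationally efficient implementation of fictitious play for large-scale games," arXiv:1506.04320, 2015. Journal version: "Single sample fictitious play," *IEEE Transactions on Automatic Control*, 2017. Numbering follows the preprint.

[4] B. Swenson, S. Kar, and J. Xavier, "A computationally efficient implementation of fictitious play in a distributed setting," in *23rd European Signal Processing Conference (EUSIPCO)*, 2015, pp. 1043–1047.

[5] D. S. Leslie and E. J. Collins, "Generalised weakened fictitious play," *Games and Economic Behavior*, vol. 56, no. 2, pp. 285–298, 2006.

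[6] T. J. Lambert, M. A. Epelman, and R. L. Smith, "A fictitious play approach to large-scale optimization," *Operations Research*, vol. 53, no. 3, pp. 477–489, 2005.

[7] C. Eksin and A. Ribeiro, "Distributed fictitious play for optimal behavior of multi-agent systems with incomplete information," arXiv:1602.02066, 2016.

[8] B. Swenson, S. Kar, J. Xavier, and D. S. Leslie, "Robustness properties in fictitious-play-type algorithms," arXiv:1609.08830, 2016.

[9] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM Journal on Control and Optimization*, vol. 44, no. 1, pp. 328–348, 2005.

[10] E. A. Nurminskii, "Convergence conditions for nonlinear programming algorithms," *Cybernetics*, vol. 8, 1972.

[11] A. Ruszczyński, "Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization," arXiv:1912.07580, 2019.
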